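# Vanishing Components of Least Degree with the Optimal Number of Multiplications

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanishing Component Analysis finds generators for the ideal of $m$ points in $\mathbb R^n$ and evaluates them through $m$ auxiliary polynomials. We determine how many multiplications such generators need when their degree is as small as possible. Every sample has at most $n+1$ generators of least degree that can be evaluated together in $O(nm)$ operations. The worst-case number of nonscalar multiplications is $\Theta(\sqrt m)$ in each fixed dimension. For $m=n^\alpha$ with $\alpha$ bounded, it is $\Theta(n^{E(\alpha)})$, where $E$ is an explicit piecewise linear function. The upper bounds assume nothing about the position of the points, and the lower bounds hold for all arithmetic circuits.

## 1. Introduction

A description of a data set is learned once and evaluated many times. When the description is a system of polynomial equations, we would like the equations to have low degree and to be cheap to evaluate.

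Livni et al. (2013a) proposed to describe a set $S$ of $m$ points in $\mathbb R^n$ by generators of its vanishing ideal $I(S)$. Their algorithm, VCA, returns a basis $F$ for the functions on $S$ and a generating set $V$. They prove that all degrees are at most $m$, that $|V|\le m^2\min\{m,n\}$, and that evaluation takes $O(m^2+m|V|)$ operations. Later variants have $|V|\le nm$ (Kera and Hasegawa, 2021).

Call a multiplication a *product* if neither operand is a constant. Products are the nonlinear units of the computation. Any method that evaluates $F$ uses at least $m-n-1$ of them, since $F$ is linearly independent. A classical construction uses fewer, but it has degree $m$. We ask how few products suffice with no sacrifice in degree. The answer is

$$
M(n,m)=\begin{cases}
m, & m\le n^2,\\
\max\{n^2,\ nm^{2/5},\ m^{3/4}\}, & n^2<m\le n^4,\\
\max\{n^j,\ m^{(j+1)/(2j)}\}, & n^{2j-2}<m\le n^{2j},\ j\ge3.
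\end{cases}\tag{1}
$$

This function always lies between $\sqrt m$ and $n\sqrt m$.

Our algorithm, Factored VCA (FVCA), receives $S$ and any degree $t$ in which $I(S)$ can be generated. It runs in polynomial time and has the following guarantees.

- It returns at most $n+1$ generators, of degree at most $t$.
- They are evaluated together in $O(nm)$ operations, which is optimal in the worst case.
- The number of products is $O(M(n,m))$ if $m$ is polynomial in $n$, and also if $n$ is fixed. In both cases this is optimal, up to a constant, for generators of least degree.
- For all other $n$ and $m$, the upper and lower bounds agree up to a factor $m^{o(1)}$.

The first two properties come from combining classical ideas. The last two are our main result.

## 2. Preliminaries and Problem Setup

Throughout, $n,m\ge2$ and $2\le|S|\le m$. Arithmetic over $\mathbb R$ is exact and has unit cost. A subscript on $O$, $\Omega$ or $\Theta$ shows what the constant may depend on.

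**Definition 1 (Generating degree).** *Let $I_t(S)$ be the space of polynomials in $I(S)$ of degree at most $t$. The generating degree $\delta(S)$ is the least $t$ for which $I_t(S)$ generates $I(S)$.*

**Definition 2 (Circuits).** *A circuit computes polynomials from the variables and real constants using $+,-,\times$. Its size is its number of operations. Its depth is the largest number of products on a path. Intermediate results may have any degree.*

**Definition 3 (Product complexity).** *Let $\mu(S)$ be the least number of products in a circuit whose outputs generate $I(S)$ and have degree at most $\delta(S)$. Let $\mu(n,m)$ be its maximum over all $S\subset\mathbb R^n$ with $|S|\le m$.*

**Definition 4 (Stable sets).** *A set of monomials is stable if it is closed under deleting a factor $x_i$, and under replacing a factor $x_i$ by $x_{i'}$ with $i'<i$.*

**Definition 5 (Standard monomials).** *Fix a monomial order that refines degree and has $x_1<\dots<x_n$. A monomial is standard if it is not the leading monomial of an element of $I(S)$. We write $F$ for the set of standard monomials, and $F^t$ for those of degree at most $t$.*

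The set $F$ is a basis for the functions on $S$, and it can be found in polynomial time (Möller and Buchberger, 1982). Let $\rho(f)$ be the element of $\operatorname{span}F$ that agrees with $f$ on $S$. Then $\deg\rho(f)\le\deg f$.

"Generic" will mean outside a set of measure zero. In particular, the coordinates of a generic sample are algebraically independent over $\mathbb Q$. We use two known theorems.

**Fact A** (Galligo, 1974; Eisenbud, 1995, §15.9). *After a generic linear change of coordinates, the standard monomials of a homogeneous ideal in $\mathbb R[x_1,\dots,x_n]$ form a stable set.*

This applies to $I(S)$ as well. The top-degree forms of $I(S)$ generate a homogeneous ideal with the same leading monomials, and passing to this ideal commutes with linear changes of coordinates.

**Fact B** (Gesmundo et al., 2023, Theorem 2.2(iii), in an affine chart). *A generic $S\subset\mathbb R^k$ with $|S|<\binom{k+d}{d}-k$ has $\delta(S)\le d$.*

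We also use three elementary observations. Let $V$ generate $I(S)$.

- **(O1)** The gradients of $V$ span $\mathbb R^n$ at every $p\in S$. Indeed, they span the gradients of all of $I(S)$ at $p$. This ideal contains $(x_i-p_i)L$, where $L$ is $1$ at $p$ and $0$ on the rest of $S$.
- **(O2)** The coordinates of $S$ are algebraic over the field generated by the coefficients of $V$, because $V$ has finitely many complex zeros.
- **(O3)** The numbers $\delta(S)$ and $\mu(S)$ do not change if $S$ is viewed inside an affine subspace containing it. In one direction we restrict the generators, and in the other we add linear equations.

Our goal is to determine $\mu(n,m)$, and to attain it by an efficient algorithm.

## 3. A Cheap but High-Degree Approach

Without the degree requirement, we can combine the shape lemma (Gianni and Mora, 1989) with the evaluation scheme of Paterson and Stockmeyer (1973).

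**Proposition 3.1 (folklore).** *If $m\ge n$, then $I(S)$ has $n$ generators that can be evaluated with $O(\sqrt{nm})$ products.*

*Proof.* Choose coordinates in which $x_1$ separates the points. The ideal is generated by $\prod_{p\in S}(x_1-p_1)$ and the polynomials $x_i-q_i(x_1)$ for $i\ge2$, where $q_i$ interpolates the $i$th coordinate. Compute the powers of $x_1$ up to $b=\lceil\sqrt{nm}\rceil$. Horner's rule in $x_1^b$ then uses at most $m/b$ products per generator. □

The first generator has degree $|S|$. By Fact B, $\delta(S)$ can be a constant even when $|S|$ is a large power of $n$. One might hope to lower the degree and keep the cost, but this is impossible.

### 3.1. Low Degree Has a Price

In this subsection, write $N_d=\binom{k+d}{d}$.

**Theorem 3.2.** *Fix $j\ge1$, and let $k$ be sufficiently large.*

1. *Some $S\subset\mathbb R^k$ with $|S|\le N_{2j}$ has $\mu(S)=\Omega_j(k^{j+1})$.*
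2. *If $2k\le r\le k^2$, some $S\subset\mathbb R^{2+k+r}$ with $|S|\le10N_5$ has $\mu(S)=\Omega(rk^2)$.*

Both parts use a bound on the number of parameters in a circuit.

**Lemma 3.3.** *Suppose $r$ polynomials of degree at most $d$ in $k$ variables are computed with $\sigma$ products. For $1\le b<d$, their coefficients have transcendence degree over $\mathbb Q$ at most*
$$2\sigma N_b+b^2\sigma rN_{d-b-1}+rN_b .$$

*Proof.* Write $u^{(i)}$ for the homogeneous part of $u$ of degree $i$. For each product $uv$ in the circuit, take the forms $u^{(i)}v^{(i')}$ with $1\le i,i'\le b$ and $i+i'>b$. There are at most $b^2\sigma$ such forms, and they are determined by $2\sigma N_b$ numbers. Let $\mathfrak a$ be the ideal they generate.

Every homogeneous part of degree above $b$ of every computed polynomial lies in $\mathfrak a$. This holds for the inputs and is preserved by linear operations. For a product, consider a term $u^{(i)}v^{(i')}$ with $i+i'>b$. Either it is one of our forms, or one of its factors lies in $\mathfrak a$ by induction.

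So each output is a polynomial of degree at most $b$, plus a combination of our forms with multipliers of degree at most $d-b-1$. Counting their coefficients gives the bound. □

*Proof of Theorem 3.2.*

**Part 1.** Take $N_{2j}-k-1$ generic points. Then $\dim I_{2j}(S)=k+1$, and $\delta(S)\le2j$ by Fact B. Any generating set of least degree therefore contains a generating subset of size at most $k+1$. By (O2), its coefficients have transcendence degree at least $k|S|=\Omega_j(k^{2j+1})$. Lemma 3.3 with $d=2j$ and $b=j$ bounds the same quantity by $O_j(\sigma k^j+k^{j+1})$. Hence $\sigma=\Omega_j(k^{j+1})$.

**Part 2.** We build a sample that forces its generators to compute $r$ prescribed quintics in $k$ variables. Take a generic $T\subset\mathbb R^r$ with $|T|=N_5$. For $v\in T$, let $\bar v$ be its first $k$ coordinates. In coordinates $(w,s,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^r$, define the parabolas
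$$\gamma_v(\omega)=\big(\omega,\ \omega-\omega^2,\ \omega\bar v,\ (\omega-\omega^2)v\big).$$
Let $W=\{0,2,3,\dots,10\}$ and $S=\{\gamma_v(\omega):v\in T,\ \omega\in W\}$. All the parabolas pass through the origin, so $|S|=9|T|+1$.

*The generating degree is at most five.* Put
$$\phi(\omega)=\prod_{a\in W}(\omega-a),\qquad \psi(\omega)=\frac{\phi(\omega)-\phi(1)\omega^5}{\omega-\omega^2}.$$
Then $\psi$ is a polynomial of degree $8$, and $\psi(0)=\phi'(0)\ne0$. Every polynomial in $\omega$ of degree at most $2d$ is a polynomial of degree at most $d$ in $(\omega,\omega-\omega^2)$. Let $\Phi(w,s)$ and $\Psi(w,s)$, of degrees $5$ and $4$, represent $\phi$ and $\psi$ in this way.

The $N_5$ points $\bar v$ are generic, so there are polynomials $Q_i(x)$ of degree at most $5$ with $Q_i(\bar v)=v_i$ for all $v\in T$. For $i\le k$ we have $Q_i=x_i$. Consider:

- (a) $s-w+w^2$ and $\Phi(w,s)$;
- (b) $(1-w)x_i-y_i$ for $i\le k$;
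- (c) $\Psi(w,s)y_i+\phi(1)w^5Q_i(x/w)$ for $i\le r$;
- (d) $s^5G(y/s)$ for $G\in I_5(T)$.

These are polynomials of degree at most $5$, and they vanish on $S$. For (c), the value at $\gamma_v(\omega)$ is $\phi(\omega)v_i$.

By (a) and the Chinese remainder theorem, the quotient by these polynomials is a product of algebras indexed by $\omega\in W$. In the factor indexed by $\omega$, we have $w=\omega$ and $s=\omega-\omega^2$.

If $\omega\ne0$, then $s$ and $1-w$ are nonzero constants. By Fact B, (d) generates the ideal of $sT$ in the variables $y$, and (b) eliminates $x$. This factor has dimension at most $|T|$.

If $\omega=0$, then (c) gives $y_i=0$ for $i\le k$. Next (b) gives $x=0$, and then (c) gives $y=0$. This factor has dimension at most $1$.

The quotient thus has dimension at most $|S|$, so (a)–(d) generate $I(S)$.

*Generators are expensive.* Let $f\in I_5(S)$. The polynomial $f\circ\gamma_v$ has degree at most $10$ and vanishes on $W$, so it is a scalar multiple of $\phi$. Therefore
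$$f(1,0,\bar v,0)=\frac{\phi(1)}{\phi'(0)}\,\nabla f(0)\cdot(1,1,\bar v,v).$$
Suppose generators of degree at most $5$ are computed with $\sigma$ products. By (O1), they have linear combinations $f_1,\dots,f_r$ such that $\nabla f_i(0)$ is $\phi'(0)/\phi(1)$ times the unit vector of $y_i$. The polynomials $P_i(x)=f_i(1,0,x,0)$ need at most $\sigma$ products, and they satisfy $P_i(\bar v)=v_i$.

The coefficients of the $P_i$, together with the $kN_5$ coordinates of the $\bar v$, generate a field containing all $rN_5$ coordinates of $T$. Lemma 3.3 with $d=5$ and $b=3$ now gives
$$(r-k)N_5\le2\sigma N_3+9\sigma r(k+1)+rN_3 .$$
Since $2k\le r\le k^2$, it follows that $\sigma=\Omega(rk^2)$. □

## 4. The FVCA algorithm

VCA multiplies non-vanishing polynomials by linear ones and subtracts what can be interpolated on the sample. We keep this step, but apply it to only $n+1$ random candidates. It then suffices to evaluate $2(n+1)$ elements of $\operatorname{span}F$, and we do so without evaluating $F$.

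A *splitting* of $F$ writes each $u\in F$ as a product $a(u)b(u)$ of two monomials, its *outer* and *inner* factors. Let $A$ and $B$ be the sets of outer and inner factors. Once these have been computed, the identity
$$\sum_{u\in F}c_u\,u=\sum_{a\in A}a\cdot\sum_{u:\,a(u)=a}c_u\,b(u)\tag{2}$$
evaluates any element of $\operatorname{span}F$ with $O(m)$ operations and at most $|A|$ products.

We compute a monomial $u$ by *halving*. Write it as a product of powers $x_i^{2^h}$, one for each nonzero binary digit of its exponents. A single power is computed by repeated squaring. Otherwise, let $2^{D-1}<\deg u\le2^D$ and list the powers by decreasing degree. Some initial segment has degree exactly $2^{D-1}$. We compute this segment and the remainder recursively, and multiply. The depth is $\lceil\log_2\deg u\rceil$.

For a set $U$ of monomials, let $\nu(U)$ be the number of distinct monomials met while halving its members. Each of these divides a member of $U$. Also,
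$$\nu(U)=O(|U|\log m)\qquad\text{for }U\subseteq F.\tag{3}$$
Indeed, a member of $F$ has at most $m$ divisors, so its exponents have $O(\log m)$ binary digits in total.

The *cost* of a splitting is
$$\min\{n,m\}\,|A|+\nu(A\cup B).$$
We will show that stable sets have splittings of low cost. This is the reason for the change of coordinates in Figure 1.

```
FVCA
input: sample S, degree t ≥ 1
1. Find the affine hull of S, of dimension k.
   Put its n − k linear equations into V.
   Keep k coordinates that parametrize the hull.
2. Apply a Gaussian linear change to these coordinates.
3. Compute the standard monomials F.
4. for i = 1, …, k + 1:
      draw a linear form ℓ and p ∈ span F^(t−1),
         with independent Gaussian coefficients
      add ℓ·p − ρ(ℓ·p) to V
5. Split F by the rules of Section 5.1.
output: F, V, and the circuit that evaluates
        each p and ρ(ℓ·p) by Equation (2)
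```
*Figure 1. The FVCA algorithm.*

## 5. Analysis

We treat efficiency, correctness and optimality in turn. All statements about FVCA hold with probability one.

**Theorem 5.1.** *FVCA runs in time polynomial in $n$ and $m$, and:*

1. *$|V|\le n+1$, and all members of $V$ have degree at most $t$.*
2. *The circuit has size $O(nm)$ and depth at most $\lceil\log_2t\rceil+2$.*
3. *With the appropriate rule in Step 5, the number of products is*
   - *(i) $O_{\alpha_0}(M(n,m))$ if $m\le n^{\alpha_0}$;*
   - *(ii) at most $2^{O(n)}\sqrt m$;*
   - *(iii) $O_\epsilon(m^\epsilon M(n,m))$ for any fixed $\epsilon>0$.*

The main work is in the following lemma, which we prove in Section 5.1.

**Lemma 5.2.** *A stable set of at most $m$ monomials in $n$ variables has splittings whose costs satisfy (i), (ii) and (iii), respectively. They can be found in polynomial time.*

*Proof of Theorem 5.1.* Steps 1–4 are linear algebra of polynomial size. By Fact A, $F$ is stable, so Lemma 5.2 applies to Step 5. Part 1 holds because $\rho$ does not raise degrees.

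We have $k\le\min\{n,m-1\}$. The linear equations, the change of coordinates and the forms $\ell$ take $O(nk)$ operations. Halving takes at most $m$, since all monomials met lie in $F$. The $2(k+1)$ uses of (2) take $O(km)$.

Only monomials of degree at most $t$ are needed. Equation (2) and the multiplication by $\ell$ each add one to the depth. The number of products is at most $\nu(A\cup B)+(k+1)(2|A|+1)$, which is at most a constant times the cost. □

**Theorem 5.3.** *If $t\ge\delta(S)$, then $V$ generates $I(S)$, and every polynomial is the sum of an element of $\operatorname{span}F$ and an element of the ideal $(V)$. The choice $t=1+\max_{u\in F}\deg u$ always satisfies the hypothesis.*

*Proof.* By (O3) we may work in $\mathbb R^k$. Let $J\subseteq I(S)$ be generated by all the possible draws $g_{\ell,p}=\ell p-\rho(\ell p)$.

We claim that for $d\le t$, each polynomial of degree at most $d$ is congruent modulo $J$ to an element of $\operatorname{span}F^d$. This is clear for $d=0$. If $u\equiv p\in\operatorname{span}F^{d-1}$, then $x_iu\equiv\rho(x_ip)\in\operatorname{span}F^d$, which gives the induction step.

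An element of $\operatorname{span}F$ that vanishes on $S$ is zero. Hence $I_t(S)\subseteq J$, and $J=I(S)$ when $t\ge\delta(S)$. If $F^{t-1}=F$, the induction continues for all $d$, which proves the last assertion of the theorem.

Now fix $z\in\mathbb C^k\setminus S$. Since $J=I(S)$, the value $g_{\ell,p}(z)$ is a nonzero polynomial in the random coefficients, so it is almost surely nonzero. Before each draw, choose such a point on every irreducible component of the current complex zero set that is not contained in $S$. The new polynomial vanishes identically on none of these components. After $i$ draws, all components not contained in $S$ thus have dimension at most $k-i$. After $k+1$ draws, the zero set is $S$.

Likewise, (O1) shows that at each point of $S$, each draw almost surely enlarges the span of the gradients until that span is $\mathbb R^k$. All zeros of $V$ are therefore simple. The quotient by $(V)$ has dimension $|S|$, so $(V)=I(S)$. The required decomposition is $f=\rho(f)+(f-\rho(f))$. □

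We can now state the main result.

**Theorem 5.4.**

1. *If $m\le n^{\alpha_0}$, then $\mu(n,m)=\Theta_{\alpha_0}(M(n,m))$.*
2. *For fixed $n$, $\mu(n,m)=\Theta_n(\sqrt m)$.*
3. *As $m\to\infty$, $\mu(n,m)=M(n,m)\,m^{o(1)}$ uniformly in $n$.*
4. *A circuit for generators of $I(S)$ has at least $n$ outputs and depth at least $\lceil\log_2\delta(S)\rceil$. For $m$ generic points, its size is at least $nm$.*

*Proof.* The upper bounds follow from Theorems 5.1 and 5.3 with $t=\delta(S)$. For the lower bounds, (O3) lets us use samples from lower dimensions. Two points already need one product, so bounded values of the parameters affect only the constants.

1. Theorem 3.2(1), with the largest admissible $k$, gives
$$\mu(n,m)=\Omega_j\big(\min\{n,m^{1/(2j)}\}^{j+1}\big)\qquad(j\ge1).$$
For $m\le n^2$, use $j=1$. For $n^{2j-2}<m\le n^{2j}$, the indices $j-1$ and $j$ give $n^j$ and $m^{(j+1)/(2j)}$.

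   The remaining term $nm^{2/5}$ of (1) matters only when $n^{5/2}\le m\le n^{20/7}$. In that range, take the largest $k$ with $10\binom{k+5}5\le m$, and let $r=\min\{k^2,\lfloor n/2\rfloor\}$. Then $k=\Theta(m^{1/5})=o(n)$ and $r=\Theta(n)$, so Theorem 3.2(2) applies.

2. Take $m$ generic points on a line. A generating set of least degree contains a polynomial whose roots are exactly these points. The $i$th product in a circuit for it multiplies two linear combinations of $1$, $x$ and the earlier products. With $\sigma$ products, the polynomial therefore depends on at most $\sum_{i\le\sigma}2(i+1)+\sigma+2\le(\sigma+2)^2$ constants. By (O2), $(\sigma+2)^2\ge m$.

3. Fix $\epsilon>0$. If $n>m^\epsilon$, use Part 1. Otherwise $M(n,m)\le m^{1/2+\epsilon}$, and the bound just proved suffices.

4. The first bound is (O1). The second holds because a product at most doubles the degree. For the third, precompute all operations on two constants. Each remaining operation introduces at most one constant, and (O2) requires $nm$ of them. □

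### 5.1. Splitting a Stable Set

We need two more lemmas. The first splits a stable set in any desired ratio, with a loss that is small when there are few variables.

**Lemma 5.5.** *For each $\epsilon>0$ there is $C\ge1$ with the following property. Let $F$ be a stable set in $k$ variables, let $\beta,\beta'\ge1$, and suppose $|F|\le N=\beta\beta'$. Then $F$ has a splitting with*
$$|B|\le(2k)^CN^\epsilon\beta,\qquad |A|\le(2k)^CN^\epsilon\beta'.$$

*Proof.* Fix an integer $q\ge2$. Write $P\lesssim Q$ for $P\le(2k)^{O_q(1)}N^{O(1/q)}Q$, where the constant in the exponent of $N$ is absolute. We show that $|B|\lesssim\beta$ and $|A|\lesssim\beta'$. The lemma follows by taking $q$ large.

*Step 1: weights.* Cut the variables into consecutive blocks. The first $q^2$ blocks are singletons. The next blocks $J_1,J_2,\dots$ have sizes $s_1=q$ and $s_{i+1}=s_i+\lfloor s_i/q\rfloor$, except that the last may be shorter. There are $p=O_q(\log 2k)$ blocks.

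Let $u_J$ be the part of a monomial $u$ in block $J$, and put
$$w(u)=\prod_J\binom{|J|+\deg u_J}{|J|}.$$
When the monomials of one block are listed by degree, the $i$th has weight at least $i$. Summing over all monomials gives $\sum_uw(u)^{-1-1/q}\le(q+1)^p$. Hence
$$\#\{u:w(u)\le X\}\le(q+1)^pX^{1+1/q}\lesssim X\qquad\text{whenever }X\lesssim N.\tag{4}$$

*Step 2: every $u\in F$ has $w(u)\lesssim N$.* Lower the exponents of $u$ in the singleton blocks arbitrarily, and delete $u_{J_1}$. For each $i\ge2$, replace $u_{J_i}$ by any monomial in $J_{i-1}$ of at most the same degree. By stability, the results are distinct members of $F$. Bernoulli's inequality gives
$$\binom{|J_i|+d}{d}=\prod_{l=1}^d\Big(1+\frac{|J_i|}l\Big)\le\binom{|J_{i-1}|+d}{d}^{1+1/q}.$$
Thus $w(u)\le w(u_{J_1})N^{1+1/q}$.

If $J_1$ exists and $d=\deg u_{J_1}$, then $F$ contains all monomials of degree at most $d$ in the first $q^2$ variables. So $(1+d/q^2)^{q^2}\le N$, and $w(u_{J_1})\le(1+d)^q\le q^{2q}N^{1/q}$.

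*Step 3: one block.* Let $T$ consist of all monomials of degree at most $d$ in $s\le k$ variables, with $|T|\lesssim N$. For $1\le\gamma\le|T|$, we split $T$ with $\lesssim\gamma$ inner factors and $\lesssim|T|/\gamma$ outer factors.

Suppose $d\ge(2s)^q$. Write each exponent with $h$ binary digits, where $d<2^h\le2d$. Since $|T|\ge(d/s)^s\ge(2s)^{s(q-1)}$, we have
$$|T|\le2^{hs}\le(2s)^s|T|\lesssim|T|.$$
Give $\lfloor\log_2\gamma\rfloor$ of the $hs$ digit positions to the inner factor, and the rest to the outer factor.

Suppose $d<(2s)^q$. Identify $T$ with the monotone lattice paths from $(0,0)$ to $(s,d)$. An upward step at abscissa $i-1$ stands for $x_i$, and one at abscissa $s$ stands for $1$. Cut each path at its last point $(s',d')$ with $\binom{s'+d'}{s'}\le\gamma$, and let the first piece be the inner factor.

One step multiplies this binomial coefficient by at most $s+d$, so at the cut it is at least $\gamma/(s+d)$. A given cut point therefore has at most $\gamma$ first pieces. Any path to that point can be joined to any path from it, so there are at most $(s+d)|T|/\gamma$ second pieces. The number of cut points is at most $(s+1)(d+1)\lesssim1$.

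*Step 4: all blocks.* If $w(u)\le\beta$, make all of $u$ the inner factor. By (4), there are $\lesssim\beta$ such monomials.

Otherwise write $u=u'u_Ju''$, where $u'$ and $u''$ are the parts before and after a block $J$ chosen so that $w(u')\le\beta<w(u')w(u_J)$. Take powers of two with $X\le w(u')<2X$ and $Y\le w(u_J)<2Y$. There are $\lesssim1$ triples $(J,X,Y)$, so we may count factors for one triple.

Let $T$ be the set of monomials in $J$ of weight below $2Y$, so that $Y\le|T|<2Y$. Apply Step 3 with $\gamma=\min\{\beta/X,|T|\}$. Attach $u'$ to the inner factor of $u_J$, and $u''$ to its outer factor.

By (4), there are $\lesssim X\gamma\le\beta$ inner factors. We also have $w(u'')\lesssim N/(XY)$, and $|T|/\gamma\le4XY/\beta$ because $\beta<4XY$. So there are $\lesssim N/\beta=\beta'$ outer factors. □

The second lemma lets us avoid logarithmic losses.

**Lemma 5.6.** *Let $1\le b<c$ and $Y\ge1$. Consider the integer sequences $i_1\ge\dots\ge i_c\ge1$ with $i_1\cdots i_b\le Y^b$. There are $O_c(Y^c)$ of them, and $(i_2,\dots,i_b)$ takes $O_c(Y^{b-1})$ values.*

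*Proof.* The case $b=1$ is immediate, so let $b\ge2$. Note that $i_b\le Y$. Given $i_2,\dots,i_b$, there are at most $Y^b/(i_2\cdots i_b)$ choices for $i_1$, at most $i_b$ for $i_{b+1}$, and at most $Y$ for each later entry. Each of $i_2,\dots,i_{b-1}$ lies between $i_b$ and $i_b(Y/i_b)^b$. Summing their reciprocals, the number of sequences is at most
$$Y^{c-1}\sum_{i\le Y}\big(1+b\ln(Y/i)\big)^{b-2}\le Y^c\int_0^1(1-b\ln z)^{b-2}\,dz=O_c(Y^c).$$

For the second claim, at most $Y^{b-1}$ tuples have $i_2\le Y$. If $i_2=\tau Y$ with $\tau>1$, then $b\ge3$ and $i_3\cdots i_b\le Y^{b-2}/\tau^2$. The number of choices for $(i_3,\dots,i_b)$ is then at most
$$\sum_{i_3,\dots,i_b\le\tau Y}\Big(\frac{Y^{b-2}}{\tau^2\,i_3\cdots i_b}\Big)^{1-1/(2b)}=O_b\big(Y^{b-2}\tau^{-3/2}\big).$$
The sum of this over $i_2>Y$ is $O_b(Y^{b-1})$. □

*Proof of Lemma 5.2.* Each rule below, like the rule of Lemma 5.5, is an explicit computation on the exponents of one monomial. The running time is therefore polynomial.

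**Bound (i).** If $m\le n^2$, take $A=\{1\}$ and $B=F$. Otherwise let $n^{2j-2}<m\le n^{2j}$ with $j\ge2$. Constants may depend on $\alpha_0$, so we may assume that $n$ is large. Write
$$m=n^\alpha,\qquad M=M(n,m)=n^E,\qquad\theta=\alpha-E,\qquad g=E-\theta-1.$$
From (1) we obtain
$$E\ge j,\qquad0\le\theta\le\frac{j-1}{j+1}E,\qquad g\ge\frac{j-1}{j+1}.\tag{5}$$
In particular, $M=n^{g/2}\sqrt{nm}\ge n^{1/6}\sqrt{nm}$ and $n^{\theta+1}\le\sqrt{nm}$.

Take $C$ from Lemma 5.5 with $\epsilon=1/(40\alpha_0)$, and let $\eta=1/(40C)$. Call $x_i$ *high* if $i>n^\eta$. For a monomial $v$, let $\pi(v)$ be the product of the indices of its factors, counted with multiplicity.

Every member of $F$ has fewer than $K=\lceil2\alpha_0/\eta\rceil$ factors of index above $n^\eta/2$. Otherwise stability would give $|F|\ge(n^\eta/2)^K/K!>m$.

*Counting cofactors.* Let $R(X)$ be the set of monomials $z$ such that $zv\in F$ for some monomial $v$ in the high variables with $\pi(v)\ge X$. This set is stable, and
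$$|R(X)|\le4^KK!\,m/X.\tag{6}$$
To see this, replace each index $i$ of $v$ by any integer in $(i/2,i]$. For each $z$, this gives at least $X/(2^KK!)$ monomials $v'$ with $zv'\in F$. A member of $F$ arises from at most $2^K$ pairs $(z,v')$, since $v'$ is a product of some of its factors of index above $n^\eta/2$.

*Monomials with a light high part.* Let $v$ be the product of all high factors of $u$, and suppose $\pi(v)<n^{\theta+1}$. Take a power of two with $X\le\pi(v)<2X$. Then $u/v$ belongs to the part of $R(X)$ that involves no high variable. This is a stable set in at most $n^\eta$ variables.

Split that set by Lemma 5.5, with $\beta=\sqrt{nm}/X$ and $\beta'=4^KK!\sqrt{m/n}$. The loss factor is $O(n^{1/20})$. Attach $v$ to the inner factor. There are $O(X\log^Kn)$ choices for $v$ and $O(\log n)$ choices for $X$. By (3), all these monomials together contribute cost
$$O\big(n^{1/20}\sqrt{nm}\,\log^{K+2}n\big)=O(M).$$

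*The remaining monomials.* For each remaining $u$, we select a product $v$ of some of its high factors and use it in one of two ways:

- as the **inner** factor, if $\pi(v)\ge n^{\theta+1}$;
- as the **outer** factor, if $\pi(v)\ge n^\theta$.

The cofactors lie in $R(n^{\theta+1})$ and $R(n^\theta)$, respectively. These sets are closed under divisors, and by (6) they have sizes $O(M/n)$ and $O(M)$. Each $v$ has at most $2^K$ divisors. So the cost is $O(M)$, provided we select $O(M)$ distinct inner monomials and $O(M/n)$ distinct outer ones.

List the high indices of $u$ as $i_1\ge i_2\ge\cdots$. Let $c<K$ be least with $i_1\cdots i_c\ge n^{\theta+1}$. Unless a rule below says otherwise, select $x_{i_1}\cdots x_{i_c}$ as the inner factor. We count the selections for each $c$.

1. **$c\le j$.** There are at most $n^j\le M$ selections.

2. **$c=j+1$.** If $i_1\cdots i_{j-1}\ge n^\theta$, select these $j-1$ factors as the outer factor. There are at most $n^{j-1}\le M/n$ choices. Otherwise, Lemma 5.6 with $b=j-1$ gives $O(n^{\theta(j+1)/(j-1)})$ inner selections, which is $O(M)$ by (5).

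3. **$c\ge j+2$.** Put $y=(\theta+1)/(c-1)$, so that $i_1\cdots i_{c-1}<n^{(c-1)y}$. Use the first of the following cases that applies.

   (a) If $y\le g$, Lemma 5.6 gives $O(n^{cy})$ inner selections, and $cy=\theta+1+y\le E$.

   (b) If $i_2\cdots i_{c-1}<n^\theta$, apply Lemma 5.6 to $i_2,\dots,i_c$, and allow $n$ choices for $i_1$. This gives $O(n^{1+\theta(c-1)/(c-2)})$ inner selections. By (5), the exponent is at most
   $$1+\theta\,\frac{j+1}j\le1+E\,\frac{j-1}j\le E.$$

   (c) Otherwise select $x_{i_2}\cdots x_{i_{c-1}}$ as the outer factor. The second claim of Lemma 5.6 gives $O(n^{(c-2)y})$ choices, so we need $(c-2)y\le E-1$.

   If $j\ge3$, then $y>g\ge1/2$. Hence $(c-2)y=\theta+1-y\le\theta+g=E-1$.

   If $j=2$, then (1) gives $5E\ge5+2\alpha$ and $4E\ge3\alpha$. Their sum is equivalent to $\theta+1\le4g$. Since $y>g$, this forces $c=4$. The required inequality is then $2(\theta+1)/3\le E-1$, which is equivalent to $5E\ge5+2\alpha$.

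This proves (i).

**Bound (ii).** Let $q$ be a power of two with $m^{1/(2n)}\le q<2m^{1/(2n)}$. For $u=\prod_ix_i^{e_i}$, put $h_i=\lfloor\log_q\max\{e_i,1\}\rfloor$. Choose nonnegative integers $\kappa_i$ with sum $n$. Take all $\kappa_i\le h_i$ if $\sum h_i\ge n$, and all $\kappa_i\ge h_i$ otherwise.

Let the inner factor have exponents $e_i\bmod q^{\kappa_i}$, and denote the exponents of the outer factor by $a_i$. There are fewer than $4^n$ vectors $\kappa$, so fix one. The inner factors lie in a box of $q^n\le2^n\sqrt m$ monomials that is closed under divisors.

If $\sum h_i<n$, then every $a_i/q^{\kappa_i}$ is an integer below $q$. These outer factors lie in a set of $q^n$ monomials that is closed under deleting binary digits.

If $\sum h_i\ge n$, the outer factor lies in
$$A_\kappa=\{x^a\in F:\ q^{\kappa_i}\mid a_i\text{ for all }i,\text{ and }a_i>0\text{ whenever }\kappa_i>0\}.$$
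For $x^a\in A_\kappa$, the exponent boxes $\prod_i(a_i-q^{\kappa_i},a_i]$ give disjoint subsets of $F$ of size $q^n$. Hence $|A_\kappa|\le\sqrt m$. Deleting binary digits from a member of $A_\kappa$ gives a member of $A_\kappa$ with some exponents set to zero. There are at most $2^n\sqrt m$ such monomials.

Halving meets only monomials obtained by deleting digits, together with $O(n\log m)$ pure powers. The cost is therefore $2^{O(n)}\sqrt m$.

**Bound (iii).** Take $C$ from Lemma 5.5 for $\epsilon/3$. If $n^{C+1}>m^{\epsilon/3}$, use (i). Otherwise apply Lemma 5.5 with $\beta=\beta'=\sqrt m$. By (3), the cost is $O_\epsilon(n^{C+1}m^{1/2+\epsilon/3}\log m)=O_\epsilon(m^{1/2+\epsilon})$. □

## 6. Related work

The algorithm of Möller and Buchberger (1982), VCA, and the normalized variants of Kera and Hasegawa (2021) all build a basis of the functions on the sample. So do the polynomial networks of Livni et al. (2013b). Király et al. (2014) use generic kernel functions as a spanning set instead. Wirth and Pokutta (2022) construct sparse generators, and Wirth et al. (2023) bound the output size independently of $m$. That bound requires a positive tolerance, so it concerns a different task from generating $I(S)$.

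The induction in Theorem 5.3 is that of Lemma 5.3 of Livni et al. (2013a). The reduction to $n+1$ generic equations goes back to Kronecker (1882).

Equation (2) is the baby-step giant-step principle of Paterson and Stockmeyer (1973), who also proved the square-root lower bound in one variable. The closest multivariate result is due to Lovett (2011). He evaluates any polynomial of degree $d$ with $(nd)^{O(1)}\binom{n+d}{d}^{1/2}$ multiplications, and the path cutting in Lemma 5.5 is a variant of his splitting of monomials. His bound depends on the number of all monomials of degree at most $d$, which for $d=\delta(S)$ can be exponential in $m$. Ge et al. (2019) fit labels on points in general position by polynomial networks of width $O(\sqrt m)$, without minimizing the degree.

Lower bounds by transcendence degree are classical (see Bürgisser et al., 1997). Cutting a circuit at a degree threshold, as in Lemma 3.3, follows Hyafil (1979). The weighted sums in (4) and Lemma 5.6 are instances of Rankin's trick.

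On a logarithmic scale, the rules for bound (i) divide weighted items between two sides, where one item represents the $n$ outputs. This is a worst-case fair division problem of the kind studied by Hill (1987) and Li et al. (2023), who also obtain piecewise linear answers. We do not use their results, since we must count the monomials as well as balance each one.

## 7. Application to Classification

Livni et al. (2013a) use the absolute values of the generators of each class as features. FVCA gives such a feature map at lower cost.

**Corollary 7.1.** *Let $m$ distinct points of $\mathbb R^n$ be divided into $L$ classes. There are at most $L(n+1)$ features, each the absolute value of a generator of least degree for one class, in which the classes are linearly separable. They are evaluated in $O(nm)$ operations, with $O_n(\sqrt{Lm})$ products.*

*Proof.* Apply Theorems 5.1 and 5.3 to each class, using linear equations for a class with one point. The sum of the features of a class vanishes on that class and is positive elsewhere. Choosing the class with the smallest sum is therefore a linear rule that is correct on the sample. If the classes have sizes $m_l$, then $\sum_lm_l=m$ and $\sum_l\sqrt{m_l}\le\sqrt{Lm}$. □

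## 8. Discussion

Generators of least degree can be evaluated without evaluating a basis of the functions on the sample. The number of products is sublinear in $m$ as soon as $m$ exceeds $n^2$ by a polynomial factor. Least degree still has a price: for $m\ge n^2$ polynomial in $n$, the worst case exceeds the bound of Proposition 3.1 by a factor $\Omega(n^{1/6})$.

FVCA takes the degree as an input. Running it for $t=1,\dots,m$ gives a list that contains a generating set of least degree, but we do not claim that $\delta(S)$ can be identified in polynomial time. Our results concern exact vanishing, and we make no claim about numerical stability. Finally, when $n\to\infty$ and $m$ is superpolynomial in $n$, a factor $m^{o(1)}$ remains between our bounds.
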